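\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tS}{\widetilde{S}}

\title{A Short Proof of the Existence of Small Distilled Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Maalouf, Tukan, Loo, Hasani, Lechner and Rus states that kernel ridge regression with a shift-invariant kernel, regularization $\lambda$ and $D$ effective degrees of freedom admits a distilled set of order $D\log D$ points. This set reproduces the ridge solution in random Fourier feature space, and it supports a kernel predictor within mean squared distance $8\lambda$ of the full solution. We give a short, self-contained proof. The points are selected by averaging with one determinant identity, and are then moved slightly so that their features span. No concentration inequality and no approximation property of random features is used. The same argument gives error $3\lambda$ with about $3D/2$ points, for every realization of the features.
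\end{abstract}

\section{Introduction}
Dataset distillation replaces a training set by a few synthetic examples that yield nearly the same model \cite{wang,kip}. For kernel ridge regression (KRR), Maalouf et al.\ \cite{maalouf} bound the number of examples needed in terms of the effective degrees of freedom $D$. Their theorem asks two things of a single set $S$: (i) with suitable labels, $S$ has the same ridge solution in random Fourier feature (RFF) space as the full data; and (ii) some kernel expansion centered on $S$ approximates the full KRR predictor.

Their argument for (ii) passes into RFF space and back. It relies on a risk bound and an approximation lemma of Li et al.\ \cite{li}, which in turn rely on matrix concentration. We show that this passage is unnecessary.

\textbf{The theorem has an elementary proof of about one page.} The sets satisfying (i) are dense, because Fourier features are analytic. The sets satisfying (ii) include a nonempty open family, by an average over subsets of the columns of the kernel matrix. Some set therefore satisfies both. Section~\ref{sec:main} gives the whole argument.

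\textbf{Nothing is lost in the bounds.} We recover every bound of the original theorem with smaller constants, and the required size falls from order $D\log D$ to about $3D/2$. Section~\ref{sec:example} shows that linear dependence on $D$ is necessary in the worst case.

\section{Related work}
\paragraph{Dataset distillation.}
The statement we prove is from \cite{maalouf}, as is the idea of obtaining the labels from a linear system. The proof in the arXiv version of that paper starts from an arbitrary $S$. Section~\ref{sec:example} shows that an arbitrary $S$ can fail, so a complete proof needs a selection step, which we supply. Izzo and Zou \cite{izzo} and Chen, Huang and Weng \cite{chen} study exact recovery of model parameters from distilled data, in the spirit of (i). We know of no other proof of the full theorem.

\paragraph{Selecting kernel centers.}
Part (ii) is a Nystr\"om-type approximation statement. Bounds of this kind with $O(D\log D)$ centers follow from ridge leverage score sampling and matrix concentration \cite{alaoui,musco}. In the related problem of sampling recovery, bounds without a logarithm are known through spectral sparsification; see Chkifa et al.\ \cite{chkifa}, whose proof is an iterative argument with two barrier potentials. We need neither technique.

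\paragraph{From volume sampling to distillation.}
We sample columns with probability proportional to their squared volume, an idea used for matrix approximation by Deshpande et al.\ \cite{deshpande}. The two identities in Lemma~\ref{lem:volume} are known. The first is the expected size of a determinantal point process \cite{kulesza}. The second is the expected projection formula of Derezi\'nski, Khanna and Mahoney \cite{dkm} and of Fanuel, Schreurs and Suykens \cite{fanuel}. We prove both in a few lines. Belhadji, Bardenet and Chainais \cite{belhadji} also use determinantal nodes for $L^2$ approximation in kernel spaces.

Determinantal Nystr\"om methods usually weight a subset by a principal minor of the kernel matrix $K$. The projection formula then measures distance in the kernel's Hilbert space. We use the minors of $K^2$, for which it measures the error on the training points directly.

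\paragraph{Goal.}
Our aim is a complete proof from first principles. What we contribute is the use of $K^2$ to obtain (ii) in one averaging step, and the density argument that obtains (i) on the same number of points.

\section{Background}
\paragraph{Notations.}
Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For a matrix $B$, let $B_J$ consist of the columns indexed by $J$. An empty determinant equals $1$. The data matrix $X\in\R^{n\times d}$ has rows $x_1,\dots,x_n$ and labels $y\in\R^n$. For $v\in\R^n$, put $\|v\|_n^2=\frac1n\|v\|^2$. Inside $\|\cdot\|_n$, a function stands for its vector of values at $x_1,\dots,x_n$.

\subsection{Kernel ridge regression}
Let $k$ be a positive semidefinite kernel on $\R^d$, let $K=(k(x_i,x_j))_{i,j\in[n]}$, and let $\lambda>0$. The KRR predictor is
\[
f=\sum_{i=1}^n\alpha_i\,k(x_i,\cdot),\qquad \alpha=(K+n\lambda I)^{-1}y.
\]
Its training loss and the effective degrees of freedom are
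\[
L=\|y-f\|_n^2,\qquad D=\operatorname{Tr}\bigl(K(K+n\lambda I)^{-1}\bigr).
\]
Given a feature map $\phi:\R^d\to\R^s$, we write $\tX$ and $\tS$ for the matrices obtained by applying $\phi$ to each row of $X$ and of $S$. In \cite{maalouf}, $D$ and $s$ are called $d^\lambda_{\mathbf K}$ and $s_\phi$.

\begin{assumption}\label{ass}
We use only the following properties.
\begin{enumerate}[label=(\Roman*)]
\item The kernel $k$ is continuous, and $K\neq0$.
\item The predictor satisfies $\|f\|_{\mathcal H}^2=\alpha^TK\alpha\le1$.
\item Each coordinate of $\phi$ is real analytic on $\R^d$.
\end{enumerate}
\end{assumption}

\paragraph{Why this covers the original setting.}
Fourier features \cite{rahimi} are defined for shift-invariant kernels that are Fourier transforms of finite positive measures, and such kernels are continuous. The assumptions of \cite{maalouf} include (II) and $n\lambda\le\lambda_{\max}(K)$, which gives $K\ne0$. Finally, in every realization of a plain or weighted RFF map, each coordinate has the form $c\cos(\omega^Tx+b)$, with the importance weight absorbed in $c$. This gives (III).

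\section{Main result: small distilled sets exist}\label{sec:main}
The main theorem of \cite{maalouf} asserts \eqref{eq:match} and \eqref{eq:original} below, for an RFF map with $s\in\Omega(D\log D)$ features and one particular ridge parameter $\mu>0$. Remark~\ref{rem:size} checks that our size condition covers theirs.

\begin{theorem}[Existence of small distilled sets]\label{thm}
Let $s\ge\frac32D-2$ be a positive integer, let $\phi:\R^d\to\R^s$, and let $\mu>0$. Under Assumption~\ref{ass}, there are a matrix $S\in\R^{(s+1)\times d}$, with rows $z_1,\dots,z_{s+1}$, and labels $y_S\in\R^{s+1}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The two ridge solutions in feature space agree:
\begin{equation}\label{eq:match}
(\tX^T\tX+\mu I)^{-1}\tX^Ty=(\tS^T\tS+\mu I)^{-1}\tS^Ty_S.
\end{equation}
\item Some predictor $g=\sum_{j=1}^{s+1}a_j\,k(z_j,\cdot)$ satisfies
\begin{equation}\label{eq:close}
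\|f-g\|_n^2<3\lambda.
\end{equation}
Consequently, for every $\tau\in(0,1)\cup\{2\}$,
\begin{equation}\label{eq:original}
\|f-g\|_n^2\le(2p_\tau+2q_\tau)\lambda,
\qquad
\|y-g\|_n^2\le q_\tau L+(4q_\tau+2p_\tau)\lambda,
\end{equation}
where $p_\tau=\max\{\tau,\frac4{\tau^2}\}$ and $q_\tau=\min\{1+\tau,\frac{4(1+\tau)}{3\tau}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that (i) can be met on a dense set of matrices $S$, and (ii) on a nonempty open set.

\paragraph{Proof of (i) on a dense set.}
Let $W$ be the linear span of $\phi(\R^d)$. For every open ball $U$, the set $\phi(U)$ already spans $W$. Indeed, if $w$ is orthogonal to $\phi(U)$, then the analytic function $w^T\phi$ vanishes on $U$, and hence everywhere.

Given any open balls $U_1,\dots,U_{s+1}$, we can therefore choose $z_j\in U_j$ in turn so that each $\phi(z_j)$ enlarges the span of its predecessors, until that span is $W$. As $\dim W\le s$, the rows of $\tS$ then span $W$. So the matrices $S$ with this spanning property are dense.

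Fix such an $S$, and let $\beta$ be the left side of \eqref{eq:match}. Since $\mu\beta=\tX^T(y-\tX\beta)\in W$, we can write $\beta=\tS^Tc$. The labels $y_S=\tS\beta+\mu c$ satisfy $\tS^Ty_S=(\tS^T\tS+\mu I)\beta$, which is \eqref{eq:match}.

\paragraph{Proof of (ii) on a nonempty open set.}
We select the centers with the following lemma.

\begin{lemma}[Volume sampling; cf.\ \cite{kulesza,dkm,fanuel}]\label{lem:volume}
Let $A\in\R^{n\times n}$ be symmetric with eigenvalues $t_1,\dots,t_n$, and let $u\in\R^n$. Draw $J\subseteq[n]$ with probability proportional to $w_J=\det(A_J^TA_J)$, and let $\delta_J$ be the Euclidean distance from $u$ to the column span of $A_J$. Then
\[
\E|J|=\sum_{i=1}^n\frac{t_i^2}{1+t_i^2},
\qquad
\E\,\delta_J^2=u^T(I+A^2)^{-1}u.
\]
\end{lemma}

\begin{proof}[Proof of the lemma]
For any matrix $B$, expansion in principal minors gives
\[
\sum_J\det(B_J^TB_J)=\det(I+B^TB)=\det(I+BB^T),
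\]
where $J$ runs over all sets of columns. For $B=\sqrt r\,A$ with $r>0$, this reads $\sum_Jw_Jr^{|J|}=\prod_i(1+rt_i^2)$. The logarithmic derivative at $r=1$ is the first formula.

Now take $B=[A\ \ u]$. Appending $u$ to $A_J$ multiplies the Gram determinant by $\delta_J^2$, since volume is base times height. Hence
\[
\sum_{J\subseteq[n]}w_J(1+\delta_J^2)=\det(I+A^2+uu^T)=\det(I+A^2)\bigl(1+u^T(I+A^2)^{-1}u\bigr).
\]
Dividing by $\sum_Jw_J=\det(I+A^2)$ gives the second formula.
\end{proof}

Apply the lemma to $A=K/(n\lambda)$ and $u=K\alpha=(f(x_i))_{i\in[n]}$. Here $t_i\ge0$ and $D=\sum_it_i/(1+t_i)>0$. For $t>0$,
\[
\frac{t^2}{1+t^2}<\frac54\cdot\frac{t}{1+t}
\qquad\text{and}\qquad
\frac{t}{1+t^2}\le\frac12,
\]
as these rearrange to $(t-2)^2+1>0$ and $(t-1)^2\ge0$. The vector $v=K^{1/2}\alpha$ has norm at most $1$, so
\[
\E|J|<\frac54D,
\qquad
\E\,\delta_J^2=n\lambda\,v^TA(I+A^2)^{-1}v\le\frac{n\lambda}2.
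\]
Thus $|J|+\frac{D}{2n\lambda}\delta_J^2$ has mean less than $\frac32D$. Choose a $J$ for which it is less than $\frac32D$. Both terms are nonnegative, so
\[
|J|<\tfrac32D\le s+2
\qquad\text{and}\qquad
\tfrac1n\delta_J^2<3\lambda.
\]
Column $j$ of $K$ lists the values of $k(x_j,\cdot)$ on the data. Hence some combination $g$ of the at most $s+1$ functions $k(x_j,\cdot)$, $j\in J$, satisfies \eqref{eq:close}. Add arbitrary centers with coefficient zero until there are exactly $s+1$. Since $k$ is continuous, the strict inequality \eqref{eq:close} persists, with the same coefficients, on an open neighborhood of this matrix of centers.

This neighborhood meets the dense set found above, so one matrix $S$ satisfies both \eqref{eq:match} and \eqref{eq:close}.

\paragraph{The original constants.}
The first bound in \eqref{eq:original} holds because $p_\tau\ge2$. For the second, the triangle inequality and $2ab\le\varepsilon a^2+b^2/\varepsilon$ give
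\begin{equation}\label{eq:loss}
\|y-g\|_n^2\le(1+\varepsilon)L+3(1+1/\varepsilon)\lambda\qquad\text{for all }\varepsilon>0.
\end{equation}
If $\tau=2$, then $p_\tau=q_\tau=2$, and we take $\varepsilon=1$. If $\tau\in(0,1)$, then $q_\tau=1+\tau$ and $2p_\tau=8/\tau^2\ge3(1+1/\tau)$, and we take $\varepsilon=\tau$.
\end{proof}

\begin{remark}[Comparison of the bounds]\label{rem:size}
The tangent to the convex function $t\ln t$ at $t=\sqrt e$ gives
\[
D\ln D\ge\tfrac32D-\sqrt e>\tfrac32D-2.
\]
So Theorem~\ref{thm} applies to every positive integer $s\ge D\ln D$, and the implicit constant in $s\in\Omega(D\log D)$ may be taken to be $1$. Any smaller constant $c>0$ also works once $D\ge e^{3/(2c)}$. The predictor $g$ does not depend on $\tau$, so \eqref{eq:original} may be minimized over $\tau$, as in \cite{maalouf}. At $\tau=2$ the original bounds are $8\lambda$ and $2L+12\lambda$, while \eqref{eq:close} and \eqref{eq:loss} give $3\lambda$ and $2L+6\lambda$.
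\end{remark}

\begin{remark}[Labels]
As in \cite{maalouf}, $g$ need not be the KRR solution for the labels $y_S$. It is the KRR solution on $S$ for the labels $(K_{SS}+(s+1)\lambda I)a$, where $K_{SS}$ is the kernel matrix of $S$.
\end{remark}

\section{An example}\label{sec:example}
We test the theorem on a dataset where everything can be computed. The proof above does not depend on this section.

Take $d=1$, the shift-invariant kernel $k(x,x')=\max\{0,1-|x-x'|\}$, and $x_i=2i$, so that $K=I$. Fix $M>8$, and set $\lambda=1/(Mn)$ and $y_i=(1+n\lambda)/\sqrt n$. Then $\alpha_i=f(x_i)=1/\sqrt n$, $\|f\|_{\mathcal H}=1$, $n\lambda\le\lambda_{\max}(K)$ and $D<n$.

\paragraph{The size must be linear in $D$.}
Each function $k(z,\cdot)$ is nonzero on at most one data point. Any expansion $g$ with $m$ centers therefore has
\[
\|f-g\|_n^2\ge\frac{n-m}{n^2}=\Bigl(1-\frac mn\Bigr)M\lambda.
\]
Error at most $8\lambda$ forces $m\ge(1-8/M)n>(1-8/M)D$. Since $M$ and $n$ are arbitrary, the factor $\frac32$ in Theorem~\ref{thm} cannot be replaced by any number below $1$.

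\paragraph{The points must be selected.}
If all centers are negative, then $g$ vanishes on the data and $\|f-g\|_n^2=M\lambda>8\lambda$, however many centers there are. So (ii) can fail on a nonempty open set of matrices $S$.

\section{Conclusion}
The existence theorem of \cite{maalouf} follows from the analyticity of Fourier features and the principal minor expansion of a determinant. The first makes exact matching in feature space possible on a dense family of sets. The second selects fewer than $3D/2$ centers with error below $3\lambda$. For error $8\lambda$, the best worst-case constant in front of $D$ lies between $1$ and $3/2$; we have not tried to determine it.

\end{document}
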